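\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[OT1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand\x{\mathbf x}
\newcommand\A{\mathbf A}
\newcommand\hS{\widehat\Sigma}
\def\Im{{\rm Im}\,}
\newcommand\bR{{\mathbb R}}
\newcommand\bC{{\mathbb C}}
\newcommand\e{{\mathbb E}}
\newcommand\p{{\mathbb P}}
\newcommand\cR{{\mathcal R}}
\newcommand\cB{{\mathcal B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{sp}
\newcommand\pto{\stackrel p\rightarrow}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\begin{center}
\Large Removing spectral outliers by trimming an isotropic sample
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider the sample covariance matrix of $n$ i.i.d.\ isotropic vectors in $\bR^p$ with $p/n\to c>0$. Whenever it obeys the Marchenko-Pastur law, one can discard $o(n)$ vectors, deciding on each as it arrives, so that the largest eigenvalue tends to $(1+\sqrt c)^2$ in probability. If quadratic forms concentrate weakly and squared marginals are uniformly integrable, a similar trimming makes the matrix asymptotically free, with no outliers, from any given finite family of bounded deterministic matrices. Both conditions are also necessary if the trimming must be able to avoid any prescribed set of vanishing probability.
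\end{abstract}

\section{Introduction}
Let $p=p(n)$ satisfy $p/n\to c>0$, and let $\x$ be an isotropic random vector in $\bR^p$, that is, $\e\x\x^\top=I_p$. Its law depends on $n$ and need not be centred. Given i.i.d.\ copies $\x_1,\ldots,\x_n$ of $\x$ and a set $J\subseteq\{1,\ldots,n\}$, put
\[\hS_J=\frac1n\sum_{k\in J}\x_k\x_k^\top,\qquad \hS=\hS_{\{1,\ldots,n\}}.\]
Write $\mu_{pn}$ for the empirical spectral distribution (ESD) of $\hS$ and $\mu_c$ for the Marchenko-Pastur law, whose continuous part lives on $[(1-\sqrt c)^2,(1+\sqrt c)^2]$. Yaskov \cite{Y1} showed that a weak law of large numbers for quadratic forms of $\x$, assumption (A) below, is enough for
\begin{equation}\label{mp}
\mu_{pn}\to\mu_c\quad\text{weakly in probability,}
\end{equation}
and even for almost sure convergence. For independent centred entries, (A) is the Lindeberg condition.

Relation \eqref{mp} leaves room for $o(n)$ eigenvalues far from the support of $\mu_c$, and the theorems that exclude them assume much more than (A). For i.i.d.\ entries, the Bai-Yin theorem and the Bai-Silverstein theorem on spectral gaps use a fourth moment (see Chapters 5 and 6 in \cite{BS}). For dependent entries, Chafa\"\i\ and Tikhomirov \cite{CT} find the limit of $\|\hS\|$ under a tail bound for projections of every rank, which forces the marginals to have bounded moments of all orders below four. The recent local laws and edge results \cite{MM}, \cite{CL} rest on quantitative concentration of quadratic forms. Outliers of polynomials in several matrices were excluded by Haagerup and Thorbj\o rnsen \cite{HT} and Male \cite{Ma} in the Gaussian case, and by Anderson \cite{An} and Brailovskaya and van Handel \cite{BvH} under moment or boundedness conditions.

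We ask whether the outliers allowed by \eqref{mp} can always be blamed on a vanishing fraction of the observations. This does not follow from there being few outliers, since their eigenvectors might involve the whole sample. The closest results concern independent entries. Feige and Ofek \cite{FO} bring the norm of a sparse Bernoulli matrix down to the right order by removing heavy rows and columns. Rebrova and Vershynin \cite{RV} reduce the norm of an $n\times n$ matrix with i.i.d.\ standardized entries to $C\varepsilon^{-1/2}\ln(1/\varepsilon)\sqrt n$ by zeroing an $\varepsilon n\times\varepsilon n$ submatrix. These non-asymptotic bounds do not locate the edge.

In this note we reach the exact upper edge under \eqref{mp} alone, with arbitrary dependence between the entries. Under (A) and uniform integrability of the squared marginals, we clear all spectral gaps of all self-adjoint polynomials in the sample covariance matrix and given deterministic matrices.

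The proofs develop the barrier method of Batson, Spielman, and Srivastava \cite{BSS}, which was applied to random samples in \cite{SV} and \cite{CT}. Wang, Lau, and Zhou \cite{WLZ} have combined barriers with free probability to derandomize the inequalities of \cite{BvH}. Here the barriers move inside a gap of the spectrum. The global law handles the eigenvalues far from a barrier, and second moments handle those close to it.

\section{Main results}
By a \emph{trimming} we mean a sequence of random sets $J=J_n\subseteq\{1,\ldots,n\}$ such that $|J|/n\pto1$ and each event $\{k\in J\}$ is determined by $\x_1,\ldots,\x_k$. Everywhere below $n$ may run through any infinite set of integers.

\begin{theorem}\label{t1}
If $\x$ is isotropic and \eqref{mp} holds, then there is a trimming with
\[\|\hS_J\|\pto(1+\sqrt c)^2.\]
For $c>1$, it can be chosen so that, in addition, the $|J|$-th largest eigenvalue of $\hS_J$ tends to $(1-\sqrt c)^2$ in probability.
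\end{theorem}

For a fixed accuracy the rule is explicit and does not depend on the law of $\x$. One keeps $\x_k$ if $\x_k^\top(\hS_{J\cap[1,k-1]}-uI_p)^{-1}\x_k/n$ is close to its Marchenko-Pastur value at a few deterministic real points $u=u(k/n)$.

For $c<1$ there is no such statement about the lower edge. Take i.i.d.\ symmetric three-valued entries of unit variance that are nonzero with probability $n^{-1}\ln\ln n$. The Lindeberg condition holds, but with probability tending to one the data matrix has a zero row, and then every $\hS_J$ is singular. Still, for i.i.d.\ standardized entries under the Lindeberg condition, Theorem \ref{t1} applies to the transposed matrix. So for $c<1$ both edges are restored by deleting $o(p)$ rows.

For the second result we need two assumptions.\\[3pt]
(A) If $A=A_n$ are deterministic complex $p\times p$ matrices with $\sup_n\|A\|<\infty$, then $(\x^\top A\x-\tr A)/p\pto0$.\\[3pt]
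(U) $\displaystyle\lim_{M\to\infty}\varlimsup_{n\to\infty}\sup_{\|v\|=1}\e(v^\top\x)^2I(|v^\top\x|>M)=0.$\\[3pt]
The first comes from \cite{Y1}, and the second is condition (WTP-a) of \cite{CT}.

Let $M_p$ be the algebra of complex $p\times p$ matrices. Embed it into a von Neumann algebra with a faithful normal tracial state $\tau$ extending $p^{-1}\tr$, and let $y$ be a self-adjoint element with law $\mu_c$ that is free from $M_p$ (see \cite{NS}). We write $\spec$ for the spectrum.

\begin{theorem}\label{t2}
For isotropic $\x$, the following are equivalent.

$(i)$ Assumptions $(A)$ and $(U)$ hold.

$(ii)$ Let $m$ be fixed, let $\A=(A_1,\ldots,A_m)$ be any deterministic Hermitian $p\times p$ matrices with norms bounded in $n$, and let $B=B_n\subseteq\bR^p$ be any Borel sets with $\p(\x\in B)\to0$. Then there is a trimming with $\x_k\notin B$ for $k\in J$ such that, for every self-adjoint noncommutative polynomial $P$ and every $\varepsilon>0$,
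\begin{gather}
p^{-1}\tr P(\hS_J,\A)-\tau(P(y,\A))\pto0,\label{weak}\\
\p\big(\spec P(\hS_J,\A)\subseteq\spec P(y,\A)+[-\varepsilon,\varepsilon]\big)\to1.\label{strong}
\end{gather}
\end{theorem}

The trimming depends on $\A$ and $B$, but not on $P$. The main case is $B=\varnothing$; general $B$ serve only to make (U) necessary. The choice $P=A_1yA_1$ gives a trimmed form of the Bai-Silverstein theorem for the population covariance $A_1^2$, with no rate in (A) and no moment of order above two.

The number $o(n)$ of discarded vectors cannot be replaced by any prescribed rate. Indeed, let $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$. Multiply a standard normal vector by a large constant with probability $\varepsilon_n$, and normalize it to be isotropic. Then (A) and (U) hold, while about $n\varepsilon_n$ observations are too long to be kept.

\medskip\noindent{\bf Remark.} For finitely supported isotropic $\x$, Marcus, Spielman, and Srivastava \cite{MSS} proved that $\|\hS\|\le(1+\sqrt{p/n})^2$ with positive probability. For isotropic $\x$ satisfying (A), Theorem \ref{t1} gives $\p(\|\hS\|\le(1+\sqrt c)^2+\varepsilon)=e^{-o(n)}$ for each $\varepsilon>0$. To see this, apply it to $N=\lceil(1+\delta)n\rceil$ observations, take a union bound over the $\binom Nn$ subsamples of size $n$, and let $\delta\to0$.

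\section{Proofs}
We work in $M_d\otimes M_p$ with $d$ fixed. A matrix $h\in M_d$ is identified with $h\otimes I_p$, and a scalar with a multiple of the identity. Take $\x$ independent of the sample and introduce the $dp\times d$ matrices
\[Y=I_d\otimes\x/\sqrt n,\qquad Y_k=I_d\otimes\x_k/\sqrt n.\]
Let $\e_k$ and $\p_k$ be conditional on $\x_1,\ldots,\x_k$, and let $\|\cdot\|_1$ be the trace norm. Isotropy and the singular value decomposition give, for deterministic $H\in M_d\otimes M_p$ and $h\in M_d$,
\begin{equation}\label{iso}
\e\|Y^*HY\|\le\|H\|_1/n,\qquad \e\tr(hY^*HY)=\tr(hH)/n.
\end{equation}
Fix a Hermitian $b\in M_d$. Call $W\in M_d$ \emph{admissible} if $1+Wb$ is invertible, and then put $\cR(W)=b(1+Wb)^{-1}$. Note that $\cR(W)^*=\cR(W^*)$. Let $n_+$ count the positive eigenvalues of a Hermitian matrix.

\begin{lemma}\label{l1}
Let $K\in M_d\otimes M_p$ be invertible, $G=K^{-1}$, $W=Y^*GY$, and $K'=K+YbY^*$.

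$(1)$ $K'$ is invertible if and only if $W$ is admissible. In this case $K'^{-1}=G-GY\cR(W)Y^*G$ and $(1+Wb)^{-1}=1-Y^*K'^{-1}Yb$.

$(2)$ $\cR(W_1)-\cR(W_2)=\cR(W_1)(W_2-W_1)\cR(W_2)$ for admissible $W_1,W_2$.

$(3)$ If $K$ is Hermitian, then $n_+(K')-n_+(K)=\varkappa(W):=n_+(-b-bWb)-n_+(-b)$. The function $\varkappa$ is locally constant on admissible Hermitian matrices.

$(4)$ If $f$ is smooth and $f',f''\in L_2(\bR)$, then $\|f(H_1)-f(H_2)\|_1\le C_f\|H_1-H_2\|_1$ for Hermitian $H_1,H_2$.
\end{lemma}
These facts are standard. Part (1) is the Woodbury formula, and (2) is a direct computation. For (3), the matrix $\left(\begin{smallmatrix}K&Yb\\bY^*&-b\end{smallmatrix}\right)$ is congruent both to ${\rm diag}(K',-b)$ and to ${\rm diag}(K,-b-bWb)$, and $b+bWb$ has the rank of $b$ for admissible $W$. For (4), the Fourier transform of $f'$ is integrable and $\|e^{isH_1}-e^{isH_2}\|_1\le|s|\|H_1-H_2\|_1$.

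Both theorems will follow from one proposition. A \emph{model} consists of fixed Hermitian $b,r\in M_d$ and deterministic Hermitian $\Lambda=\Lambda_n\in M_d\otimes M_p$. It defines the matrices
\[L_k=\Lambda+\frac kn\,r+\sum_{j\le k}Y_jbY_j^*,\qquad 0\le k\le n.\]
The model is \emph{regular} if, for each $t\in[0,1]$, there is a finite positive $M_d$-valued measure $\nu_t$ on $\bR$ with
\begin{equation}\label{reg}
Y^*(L_{\lfloor tn\rfloor}-z)^{-1}Y\pto S(t,z):=\int_\bR\frac{\nu_t(d\lambda)}{\lambda-z},\qquad z\in\bC\setminus\bR.
\end{equation}
We use the same notation for real $z$ outside the support of $\nu_t$, and put $V(t,z)=r+\cR(S(t,z))$. A \emph{corridor} for a regular model is a pair of $C^1$ functions $\alpha<\beta$ on $[0,1]$ with the following properties, for some $\rho>0$ and all $t$.
\begin{itemize}
\item[(C1)] $\nu_t$ vanishes on $(\alpha_t-\rho,\beta_t+\rho)$, and $\Lambda$ has no eigenvalues in $(\alpha_0-\rho,\beta_0+\rho)$ for large $n$.
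\item[(C2)] $S(t,u)$ is admissible for $u\in[\alpha_t,\beta_t]$.
\item[(C3)] $\alpha_t'-V(t,\alpha_t)$ and $V(t,\beta_t)-\beta_t'$ are positive definite.
\item[(C4)] If (U) fails, then $\alpha_t'-r$ and $r-\beta_t'$ are positive definite too.
\end{itemize}

\begin{proposition}\label{p}
Let $\x$ be isotropic, $\x^\top\x/n\pto c$, and $\p(\x\in B)\to0$. Consider finitely many corridors, possibly for different regular models. There is a trimming with $\x_k\notin B$, $k\in J$, such that the following holds for each corridor with probability tending to one. The matrix $\Lambda+r+b\otimes\hS_J$ has no eigenvalues in $[\alpha_1,\beta_1]$, and it has exactly $n_+(\Lambda-\beta_0)+\varkappa|J|$ eigenvalues above $\beta_1$, where $\varkappa=\varkappa(S(0,\beta_0))$.
\end{proposition}
We postpone its proof to the end of the note.

\begin{proof}[\bf Proof of Theorem \ref{t1}]
Take $d=b=1$ and $\Lambda=r=0$, so that $L_n=\hS$. Let $\nu_t/c$ be the image of $\mu_{c/t}$ under $\lambda\mapsto t\lambda$, and let $\nu_0=c\delta_0$. Then $\nu_t$ is supported in $\{0\}\cup E_t$, where $E_t=[(\sqrt c-\sqrt t)^2,(\sqrt c+\sqrt t)^2]$. Its Stieltjes transform $S=S(t,z)$ solves the Marchenko-Pastur equation
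\begin{equation}\label{eq}
tS-zS(1+S)=c(1+S).
\end{equation}

We first show that \eqref{mp} implies \eqref{reg} and $\x^\top\x/n\pto c$. The latter is Lemma 3.2 in \cite{Y2}. As in that paper, we use the case of equality in a concavity bound.

Fix $u>0$ and put $s=S(1,-u)$ and $u_t=u+(1-t)/(1+s)$. By \eqref{eq}, $u_t=c/s-t/(1+s)$. Hence $S(t,-u_t)=s$, because $u_tS+tS/(1+S)=c$ has only one positive root. Define
\[w_k=Y^*(L_k+u_{k/n})^{-1}Y,\qquad F_k=\frac1n\e\ln\det(L_k+u_{k/n}),\qquad \psi(w)=\ln(1+w)-\frac w{1+s}.\]
Adding $YY^*$ multiplies the determinant by $1+w_k$ and changes the trace of the inverse by $O(1)$. Since $u_{(k+1)/n}-u_{k/n}=-1/(n(1+s))$, we obtain from \eqref{iso} that $F_{k+1}-F_k=\e\psi(w_k)/n+O(n^{-2})$. Also $F_0\to c\ln(c/s)$ and, by \eqref{mp},
\[\varliminf_{n\to\infty}F_n\ge c\int\ln(\lambda+u)\,\mu_c(d\lambda)=c\ln(c/s)+\psi(s).\]
For the equality, note that both sides have derivative $s$ in $u$ and equal $c\ln u+o(1)$ as $u\to\infty$.

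The strictly concave function $\psi$ is maximal at $s$. Therefore $n^{-1}\sum_{k<n}\e\min\{|w_k-s|,1\}\to0$. Consecutive resolvents differ by $O(1)$ in the trace norm, so $\e|w_k-w_l|\le C|k-l|/n$ by \eqref{iso}. It follows that $w_{\lfloor tn\rfloor}\pto s$ for every $t$.

Varying $u$, we get the convergence in \eqref{reg} at $z=-v$ for all large $v$. Since $\|Y\|^2\ge vY^*(L_n+v)^{-1}Y$, $\e\|Y\|^2\to c$, and $vS(1,-v)\to c$ as $v\to\infty$, we have $\|Y\|^2=\x^\top\x/n\pto c$. Vitali's theorem, applied along almost surely convergent subsequences, now gives \eqref{reg} for all nonreal $z$.

Next we build the corridors. For $z\notin\{0\}\cup E_t$, equation \eqref{eq} shows that $S\ne0,-1$ (for $t=0$, use $S=-c/z$). The function $g=V-1=-S/(1+S)$ satisfies
\[z=c+t+tg+c/g.\]
It vanishes at infinity, and $t|g|^2=c$ would imply $z\in E_t$. Thus $t|g|^2<c$. On this range $t|g|+c/|g|$ decreases in $|g|$. Consequently, for real $z\neq0$,
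\begin{align*}
z>c+t+\sqrt c(1+t)\quad&\Longrightarrow\quad 1<V(t,z)<1+\sqrt c,\\
c>1,\ \ 0<z<c+t-\sqrt c(1+t)\quad&\Longrightarrow\quad 1-\sqrt c<V(t,z)<0.
\end{align*}
Both ranges avoid $E_t$, as $1+t\ge2\sqrt t$. Hence, for any $\varepsilon>0$,
\begin{equation}\label{top}
\alpha_t=c+t+\sqrt c(1+t)+\varepsilon,\qquad\beta_t=\alpha_1+2-t
\end{equation}
is a corridor with $\varkappa=0$. If $c>1$ and $3\varepsilon<(\sqrt c-1)^2$, then
\[\alpha_t=\varepsilon(1+t),\qquad\beta_t=c+t-\sqrt c(1+t)-\varepsilon\]
is a corridor with $\varkappa=1$. In both cases $\alpha'>0>\beta'$, so (C4) holds.

Proposition \ref{p} provides a trimming such that, with probability tending to one, $\|\hS_J\|<(1+\sqrt c)^2+\varepsilon$ and, for $c>1$, exactly $|J|$ eigenvalues exceed $(1-\sqrt c)^2-\varepsilon$. Let $\varepsilon=\varepsilon_n$ tend to zero slowly enough. The opposite bounds hold because $\hS-\hS_J$ has rank at most $n-|J|$, so that the ESD of $\hS_J$ also tends to $\mu_c$.
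\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t2}]
Let $y_t\ge0$ be an element free from $M_p$ with free cumulants $tc^{l-1}$, $l\ge1$. Its law is the measure $\nu_t/c$ from the preceding proof. Traces and spectra depend only on joint moments. So for each $t$ we may assume that $y=y_t+y'$, where $y'$ has the law of $y_{1-t}$ and $M_p,y_t,y'$ are free. Put $\tau_d={\rm id}_{M_d}\otimes\tau$. We need the following case of free subordination (cf.\ \cite{Bi}, \cite{BMS}).

\begin{lemma}\label{l2}
Let $t>0$, let $\cB$ be a von Neumann subalgebra free from $y_t$, and let $E$ be the trace-preserving conditional expectation onto $M_d\otimes\cB$. Suppose that $Z\in M_d\otimes\cB$, $\Im Z\le0$, and $G=(Z+b\otimes y_t)^{-1}$ exists. Then $S=c\tau_d(G)$ is admissible,
\[\|(1+Sb)^{-1}\|\le1+c\|b\|\|G\|,\qquad\text{and}\qquad E(G)=(Z+t\cR(S))^{-1}.\]
\end{lemma}
To prove it, we check that
\begin{equation}\label{sub}
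E(G(b\otimes y_t))(1+Sb)=tE(G)b.
\end{equation}
Replace $Z$ by $Z-z$. Both sides are analytic for $\Im z>0$ and continuous at $z=0$, so we may take $|z|$ large and expand $G$ in a Neumann series. By \cite{NSS}, the $\cB$-valued cumulant of $(y_ta_1,\ldots,y_ta_{l-1},y_t)$ equals $tc^{l-1}\tau(a_1)\cdots\tau(a_{l-1})$ for $a_i\in\cB$. Grouping noncrossing partitions by the block of the last factor $y_t$ gives
\[E(G(b\otimes y_t))=\sum_{l\ge1}tc^{l-1}E(G)b\,(-\tau_d(G)b)^{l-1},\]
which is \eqref{sub}.

Now apply $c\tau_d$ to \eqref{sub}. We get $(1-T/t)(1+Sb)=1$, where $T=c\tau_d(y_t^{1/2}Gy_t^{1/2})b$ has norm at most $ct\|G\|\|b\|$. Finally, $1=E(G(Z+b\otimes y_t))=E(G)(Z+t\cR(S))$, and one-sided inverses in a finite von Neumann algebra are two-sided. The lemma is proved.

\smallskip
Assume $(i)$. Then \eqref{mp} holds by \cite{Y1}, and $\|Y\|^2\pto c$. We derive $(ii)$ in three steps.

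\smallskip\emph{Step 1: the global law.} We claim that, for any model, $t\in[0,1]$, and $\Im z>0$,
\begin{equation}\label{glob}
Y^*(L_{\lfloor tn\rfloor}-z)^{-1}Y-S_n\pto0,\qquad S_n=c\tau_d\big((\Lambda+tr+b\otimes y_t-z)^{-1}\big).
\end{equation}
For $t=0$ this is (A), so let $t>0$. The matrices $R=\cR(S_n)$ are bounded in $n$ by Lemma \ref{l2}, and $\Im R\le0$ by Lemma \ref{l1}(2). Hence
\[G_k=\Big(\Lambda+tr-z+(t-k/n)R+\sum_{j\le k}Y_jbY_j^*\Big)^{-1},\qquad k\le tn,\]
has norm at most $1/\Im z$. Put $s_k=\e_kY^*G_kY=(p/n)\tau_d(G_k)$. By Lemma \ref{l2} with $\cB=M_p$, $s_0=S_n+o(1)$.

Let $k+1\le tn$, $h\in M_d$, $H=G_khG_k$, and $W=Y_{k+1}^*G_kY_{k+1}$. Lemma \ref{l1}(1) and \eqref{iso} give
\[n\tr(h(s_{k+1}-s_k))=\tr(R\,\e_kY^*HY)-\tr(\cR(W)Y_{k+1}^*HY_{k+1})+O(1/n).\]
The left side is bounded, since $\|G_{k+1}-G_k\|_1=O(1)$. The convergence in (A) is automatically uniform over bounded sets of matrices. So, outside an event of probability $o(1)$ uniformly in $k$, we have $W=s_k+o(1)$, $Y_{k+1}^*HY_{k+1}=\e_kY^*HY+o(1)$, and $\|Y_{k+1}\|^2\le2c$. The last bound makes $\cR(W)$ bounded by Lemma \ref{l1}(1). Now Lemma \ref{l1}(2) yields
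\[\e\|s_{k+1}-s_k\|\le\frac Cn\big(\e\|s_k-S_n\|+o(1)\big).\]
By Gronwall's inequality, $\e\|s_{\lfloor tn\rfloor}-S_n\|\to0$. One more use of (A) gives \eqref{glob}.

\smallskip\emph{Step 2: corridors for linear pencils.} Let $\Lambda^\circ=h_0+\sum_ih_i\otimes A_i$ with fixed Hermitian $h_i\in M_d$, and suppose that
\begin{equation}\label{gap}
\|(\Lambda^\circ+b\otimes y)^{-1}\|\le1/\gamma\qquad\text{for all }n.
\end{equation}
We show that, along a subsequence, there is a regular model with $\Lambda+r=\Lambda^\circ$ and a corridor with $[\alpha_1,\beta_1]=[-a,a]$, where $a>0$ depends only on $\gamma,\|b\|,c$.

Choose a subsequence along which all joint moments of $\A$ converge and the Hermitian matrices $S_n=c\tau_d((\Lambda^\circ+b\otimes y)^{-1})$ tend to some $S_*$. By Lemma \ref{l2}, $\|(1+S_*b)^{-1}\|\le1+c\|b\|/\gamma$. Take
\[r=-\cR(S_*),\qquad\Lambda=\Lambda^\circ-r.\]
The images under $c\tau_d$ of the spectral measures of $\Lambda+tr+b\otimes y_t$ have uniformly bounded supports and convergent moments. Let $\nu_t$ be their weak limit. By \eqref{glob}, the model is regular.

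For $t<1$, apply Lemma \ref{l2} to $y'$, with $\cB$ generated by $M_p$ and $y_t$. It shows that $\Lambda^\circ+(1-t)\cR(S_n)+b\otimes y_t$ has an inverse of norm at most $1/\gamma$, which $c\tau_d$ maps to $S_n$. For $t=1$ this is trivially true. Thus $\nu_t$ vanishes on $(-\gamma,\gamma)$, and $\Lambda$ has no eigenvalues in $(-\gamma/2,\gamma/2)$ for large $n$. Moreover, $S(t,0)=S_*$, so that $V(t,0)=0$.

For real $|u|\le\gamma/2$ we get $\|S(t,u)-S_*\|\le2c|u|/\gamma^2$. So there are $a_0\in(0,\gamma/4)$ and $C_0>0$, depending only on $\gamma,\|b\|,c$, such that $S(t,u)$ is admissible and $\|V(t,u)\|\le C_0|u|$ for $|u|\le a_0$. The required corridor is
\[\beta_t=-\alpha_t=a_0e^{-2C_0t}.\]
Condition (C4) is void because of (U).

\smallskip\emph{Step 3: polynomials.} We use self-adjoint linearization (see \cite{An} and Section 3 in \cite{BMS}). For each self-adjoint $P$ there are $d$ and Hermitian $h_0,\ldots,h_m,b\in M_d$ with the following property. For all self-adjoint arguments and real $\lambda$, the pencil
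\[\mathcal L_\lambda(y,\A)=h_0-\lambda e_{11}+\sum_ih_i\otimes A_i+b\otimes y\]
is invertible if and only if $P(y,\A)-\lambda$ is, and
\[\|(P-\lambda)^{-1}\|\le\|\mathcal L_\lambda^{-1}\|\le C(1+\|(P-\lambda)^{-1}\|).\]
Here $e_{11}$ is a matrix unit, and $C$ depends only on $P$ and a bound for the norms of the arguments.

Fix $\varepsilon\in(0,1)$ and finitely many polynomials $P$. We look for a trimming avoiding $B$ such that, with probability tending to one,
\begin{equation}\label{goal}
\|\hS_J\|\le(1+\sqrt c)^2+1,\qquad\spec P(\hS_J,\A)\subseteq\spec P(y,\A)+[-2\varepsilon,2\varepsilon].
\end{equation}
It exists if and only if the infimum of $\p(\text{\eqref{goal} fails})+\e(1-|J|/n)$ over sequential rules avoiding $B$ tends to zero. Hence it suffices to find it along a subsequence of any given subsequence.

If $\lambda$ is at distance at least $\varepsilon$ from $\spec P(y,\A)$, then $\mathcal L_\lambda(y,\A)$ satisfies the bound in \eqref{gap} with $\gamma$ independent of $\lambda$ and $n$. Let $a$ be given by Step 2, and put $a'=\min\{a,\varepsilon\}$. The first bound in \eqref{goal} confines $\spec P(\hS_J,\A)$ to a fixed interval, in which we choose a finite $a'$-net. Along a subsequence, each point of the net is $\varepsilon$-far from $\spec P(y,\A)$ either for all $n$ or for none.

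Apply Proposition \ref{p} to the corridor \eqref{top} and to the corridors of Step 2 for all far points $\lambda$ and all chosen $P$. With probability tending to one, $\|\mathcal L_\lambda(\hS_J,\A)^{-1}\|<1/a$ at each far point, so no eigenvalue of $P(\hS_J,\A)$ is within $a'$ of it. This gives \eqref{goal}. A diagonal argument over $\varepsilon\to0$ and over polynomials with coefficients in $\mathbb Q+i\mathbb Q$ yields one trimming that satisfies \eqref{strong} for all of them. Since $\|\hS_J\|$ stays bounded, \eqref{strong} extends to every self-adjoint $P$.

For \eqref{weak}, use Step 1 with $r=0$ and $t=1$. As $\hS-\hS_J$ has rank at most $n-|J|$,
\[\tau_d(f(\Lambda^\circ+b\otimes\hS_J))-\tau_d(f(\Lambda^\circ+b\otimes y))\pto0\]
for every Hermitian pencil and $f(\lambda)=1/(\lambda-z)$, $z\notin\bR$. The norms are bounded with probability tending to one, so the same holds for $f(\lambda)=\lambda^l$. Any word $a_1\cdots a_l$ in the variables is the $(1,l+1)$ entry of the $l$-th power of the Hermitian tridiagonal pencil with zero diagonal and off-diagonal entries $a_1,\ldots,a_l$. This proves \eqref{weak}, and hence $(ii)$.

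\smallskip
Conversely, assume $(ii)$. If $\Pi\in M_p$ is an orthogonal projection of rank $q\ge1$, then $\Pi y\Pi$ has law $\mu_{cq/p}$ in the compressed algebra (see Lecture 14 in \cite{NS}).

For (A) we follow \cite{Y2}. Let $\Pi$ be real, and pass to a subsequence with $q/n\to c'$. If $c'>0$, then \eqref{weak} and the rank bound show that $\Pi\x$, viewed in the range of $\Pi$, satisfies \eqref{mp} with parameter $c'$. By the proof of Theorem \ref{t1}, $\x^\top\Pi\x/n\pto c'$. These variables are nonnegative and their means tend to $c'$, so $\e|\x^\top\Pi\x-q|=o(p)$. The last bound is trivial if $c'=0$. It therefore holds uniformly in $\Pi$. A real symmetric matrix between $0$ and $I_p$ is a convex combination of projections, and (A) follows by linearity.

Suppose that (U) fails. Along a subsequence, there are $\varepsilon>0$, $M_n\to\infty$, and unit vectors $v$ with $\e(v^\top\x)^2I(\x\in B)\ge\varepsilon$, where $B=\{x:|v^\top x|>M_n\}$. Clearly $\p(\x\in B)\to0$, and any trimming avoiding $B$ has $\e v^\top\hS_Jv\le1-\varepsilon$. Take $A_1=vv^\top$. Then $\|A_1(y-1)A_1\|\to0$, so \eqref{strong} gives $v^\top\hS_Jv\pto1$. This contradicts Fatou's lemma.
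\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p}]
Changing the signs of $\Lambda,b,r$ turns a corridor $(\alpha,\beta)$ into a corridor $(-\beta,-\alpha)$. We add these reflections to our family, which lets us write all estimates for the upper sides $\beta$ only. Choose a common $\rho$ with $\rho\le\beta_t-\alpha_t$. Constants $C$ do not depend on $n$ or $k$.

\smallskip\emph{Step 1: the untrimmed matrices.} Note that $\|Y\|^2\to c$ in $L_1$. For $f\in C_0(\bR)$, put
\[e_k(f)=\e_k\Big\|Y^*f(L_k)Y-\int f\,d\nu_{k/n}\Big\|.\]
If $f(\lambda)=1/(\lambda-z)$ with $z\notin\bR$, then $\|f(L_{k+1})-f(L_k)\|_1\le C$. By \eqref{iso}, $S(\cdot,z)$ is Lipschitz and $|e_k(f)-e_l(f)|\le C|k-l|/n$. Together with \eqref{reg}, this gives $\e\max_ke_k(f)\to0$. Such functions span a dense subspace of $C_0(\bR)$, and $\nu_t(\bR)\le c$. Hence $\int f\,d\nu_t$ is continuous in $(t,f)$, and
\begin{equation}\label{unif}
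\e\max_{k\le n}\sup_{f\in\mathcal K}e_k(f)\to0\qquad\text{for every compact }\mathcal K\subset C_0(\bR).
\end{equation}
In particular, by (C1), $S$ and $\partial_zS$ are jointly continuous on a neighbourhood of $\{(t,u):\alpha_t\le u\le\beta_t\}$ in $[0,1]\times\bC$. By (C2) and Lemma \ref{l1}(3), $\varkappa(S(t,u))=\varkappa$ throughout the corridor.

For nonreal $z$ and $G=(L_k-z)^{-1}$, Lemma \ref{l1}(1) shows that $S(t,z)$ is admissible and
\[\tr(L_{k+1}-z)^{-1}-\tr G=-\tr\big(\cR(Y_{k+1}^*GY_{k+1})Y_{k+1}^*G^2Y_{k+1}\big)-\tr(rG^2)/n+O(1/n).\]
The left side is bounded. For $k=\lfloor tn\rfloor$, the right side tends in probability to $-\tr(V\partial_zS)(t,z)$. Summing over $k$, dividing by $n$, and taking expectations, we get
\[\tr S(t_2,z)-\tr S(t_1,z)=-\int_{t_1}^{t_2}\tr(V\partial_zS)(t,z)\,dt.\]
On short time intervals we may let $z$ tend to a real point near the corridor. Thus $\tr S$ is $C^1$ there, and
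\begin{equation}\label{burg}
\frac d{dt}\tr S(t,\beta_t)=-\tr\big((V(t,\beta_t)-\beta_t')\,\partial_zS(t,\beta_t)\big).
\end{equation}

\smallskip\emph{Step 2: the rule.} Take $\sigma>0$ such that $V(t,\beta_t)-\beta_t'\ge3\sigma$ and, if (U) fails, $r-\beta_t'\ge3\sigma$. Take $\delta>0$ so small that $\|W-S(t,\beta_t)\|\le\delta$ implies that $W$ is admissible and $\|\cR(W)-\cR(S(t,\beta_t))\|\le\sigma$. Both choices are made for all $t$ and all corridors.

We define $\xi_k=I(k\in J)$ recursively. With $t=k/n$, put
\[K_k=\Lambda+tr-\beta_t+\sum_{j\le k}\xi_jY_jbY_j^*,\qquad\Delta_k=r-n(\beta_{t+1/n}-\beta_t),\]
so that $K_{k+1}=K_k+\Delta_k/n+\xi_{k+1}Y_{k+1}bY_{k+1}^*$. Write $S_1=S(t,\beta_t)$ and $S_2=\partial_zS(t,\beta_t)$. Set $\xi_{k+1}=1$ if and only if $\x_{k+1}\notin B$ and, for every corridor, $K_k+\Delta_k/n$ is invertible and
\[\|Y_{k+1}^*(K_k+\Delta_k/n)^{-1}Y_{k+1}-S_1\|\le\delta.\]
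Let $N_k=\sum_{j\le k}(1-\xi_j)$ be the number of rejections.

Fix a smooth $\chi:\bR\to[0,1]$ that vanishes near zero and equals one outside $(-\rho,\rho)$. Put $f_i(\lambda)=\chi(\lambda)/\lambda^i$, $i=1,2$. By (C1), $S_i=\int f_i(\lambda-\beta_t)\,\nu_t(d\lambda)$. Also,
\[\|K_k-(L_k-\beta_t)\|_1\le CN_k+C\sum_{j\le k}\big|\|Y_j\|^2-c\big|.\]
Hence Lemma \ref{l1}(4), \eqref{iso}, and \eqref{unif} give
\begin{equation}\label{bulk}
\e_k\|Y^*f_i(K_k)Y-S_i\|\le C(N_k/n+\zeta_k),\qquad i=1,2,
\end{equation}
where $\zeta_k\ge0$ is nondecreasing in $k$, is determined by $\x_1,\ldots,\x_k$, and has $\e\zeta_n\to0$. We use one sequence $\zeta_k$ for all corridors. We enlarge it so that it dominates $1/n+\p(\x\in B)$ and the deterministic terms $o(1)$ below, which come from replacing derivatives in $t$ by difference quotients.

Call $k$ \emph{good} if, for every corridor, $K_k$ has no eigenvalues in $[\alpha_t-\beta_t,0]$ and $n_+(K_k)=n_+(K_0)+\varkappa(k-N_k)$. For good $k$ there are no eigenvalues in $[-\rho,0]$, so $K_k^{-1}-f_1(K_k)$ is positive semi-definite. In this case define
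\[D_k=\frac1n\tr(K_k^{-1}-f_1(K_k)),\qquad\Phi_k=\frac1n\tr K_k^{-1}-\tr S_1,\qquad\eta_k=\zeta_k+\frac{N_k}n+\sum D_k,\]
where the sum is over the corridors. By \eqref{iso} and \eqref{bulk},
\begin{equation}\label{phi}
|\Phi_k-D_k|\le C(N_k/n+\zeta_k).
\end{equation}
By (C1), $k=0$ is good and $D_0=0$ for large $n$.

In Step 3 we find $\eta_*>0$ with the following property. If $n$ is large, $k<n$ is good, and $\eta_k\le\eta_*$, then $k+1$ is good and
\begin{equation}\label{step}
\p_k(\xi_{k+1}=0)\le C\eta_k,\qquad\e_k(\Phi_{k+1}-\Phi_k)\le C\eta_k/n.
\end{equation}
Let us first see why this suffices. Let $\theta$ be the first $k$ with $\eta_k>\eta_*$, or $n$ if there is none. By induction, all $k\le\theta$ are good. Summing \eqref{step} and using \eqref{phi}, we obtain
\[\e\eta_{k\wedge\theta}\le C\e\zeta_n+\frac Cn\sum_{j<k}\e\eta_{j\wedge\theta},\qquad k\le n.\]
Gronwall's inequality gives $\e\eta_\theta\to0$. Hence $\p(\theta=n)\to1$ and $N_n/n\pto0$. So $J$ is a trimming and $n$ is good with probability tending to one, which is the assertion.

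\smallskip\emph{Step 3: one update.} Let $k$ be good and $\eta=\eta_k\le\eta_*$. The constants below do not depend on $\eta_*$ once it is small. Write $\Delta,\xi,\x,Y$ for $\Delta_k,\xi_{k+1},\x_{k+1},Y_{k+1}$, and put
\[G=K_k^{-1},\qquad Q=G^2-f_2(K_k)\ge0,\qquad T=\tr Q/n.\]
We have $\|G\|\le nD_k+C\le Cn\eta$ and $\|G\|_1\le Cn$. Consequently,
\[\tr G^2\le Cn^2\eta\qquad\text{and}\qquad\tr G^2\le n(T+C).\]
For small $\eta_*$, the matrices $K_k+s\Delta/n$, $0\le s\le1$, are all invertible and so have the same $n_+$. Moreover, $\widetilde G=(K_k+\Delta/n)^{-1}=FG$, where $F=(1+G\Delta/n)^{-1}$ and $\|F-1\|\le C\eta$. Thus $\widetilde G-G=-G\Delta FG/n$ and $\widetilde G^2=GF^*FG$. Using $\|GHG\|_1\le\|H\|\tr G^2$, we get
\begin{equation}\label{pert}
\begin{gathered}
\|\widetilde G-G\|_1\le Cn\eta,\qquad\|\widetilde G^2-G^2\|_1\le Cn\eta(T+1),\\
|\tr\widetilde G-\tr G+\tr(\Delta G^2)/n|\le C\eta(T+1).
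\end{gathered}
\end{equation}

Put $W=Y^*\widetilde GY$. Since $\|G-f_1(K_k)\|_1=nD_k$, it follows from \eqref{iso}, \eqref{bulk}, and \eqref{pert} that
\begin{equation}\label{W}
\e_k\|W-S_1\|\le C\eta.
\end{equation}
Markov's inequality now gives the first bound in \eqref{step}.

If $\xi=1$, the segment joining $W$ to $S_1$ consists of admissible Hermitian matrices. By Lemma \ref{l1}(1),(3), $K_{k+1}$ is therefore invertible and $n_+(K_{k+1})=n_+(K_k)+\varkappa\xi$, whichever value $\xi$ takes. The test for the reflected corridor gives the same conclusion with $\alpha$ in place of $\beta$, and with the same $\varkappa$. So the numbers of eigenvalues above the two sides of the corridor remain equal, and neither side is an eigenvalue. Thus $k+1$ is good.

It remains to bound the increment of $\Phi$. By Lemma \ref{l1}(1), \eqref{iso}, and \eqref{pert},
\begin{equation}\label{drift}
\e_k\tr K_{k+1}^{-1}-\tr G\le-\ell(f_2(K_k))-\ell(Q)+C\eta(T+1),
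\end{equation}
where $\ell(H)=\tr(\Delta H)/n+\e_k\,\xi\tr(\cR(W)Y^*HY)$. The matrix $\xi\cR(W)$, understood as zero when $\xi=0$, is bounded. By \eqref{W} and the first bound in \eqref{step}, $\e_k\|\xi\cR(W)-\cR(S_1)\|\le C\eta$. Together with \eqref{bulk}, this yields
\begin{equation}\label{far}
\big|\ell(f_2(K_k))-\tr((\Delta+\cR(S_1))S_2)\big|\le C\eta.
\end{equation}

The term $\ell(Q)$ may be very large, but it has the right sign. Put $\Gamma=\e_k\,\xi\x\x^\top$, so that $0\le\Gamma\le I_p$. By the choice of $\delta$,
\[\ell(Q)\ge\frac1n\tr(Q\Omega)-\sigma T,\qquad\Omega=\Delta\otimes(I_p-\Gamma)+(\Delta+\cR(S_1))\otimes\Gamma.\]
Here $\Delta+\cR(S_1)=V(t,\beta_t)-\beta_t'+o(1)\ge3\sigma-o(1)$. If (U) fails, then also $\Delta\ge3\sigma-o(1)$. If (U) holds, then
\[\|I_p-\Gamma\|\le CM^2\eta+\sup_{\|v\|=1}\e(v^\top\x)^2I(|v^\top\x|>M),\]
and this can be made arbitrarily small for large $n$ by choosing first $M$ and then $\eta_*$. In either case $\Omega\ge2\sigma$, so $\ell(Q)\ge\sigma T$.

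For small $\eta_*$, this absorbs the term $C\eta T$ in \eqref{drift}. By \eqref{far},
\[\e_k\tr K_{k+1}^{-1}-\tr K_k^{-1}\le-\tr\big((V(t,\beta_t)-\beta_t')S_2\big)+C\eta.\]
By \eqref{burg}, the first term on the right equals $n\big(\tr S(t+1/n,\beta_{t+1/n})-\tr S(t,\beta_t)\big)+o(1)$, uniformly in $k$. The second bound in \eqref{step} follows.
\end{proof}

\end{document}
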